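\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dsum}{\mathsf{S}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}

\title{The Worst-Case Discounted Regret of Adam for Every $\beta_1$ and $\beta_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam is an instance of Follow-the-Regularized-Leader, and its discounted regret controls its convergence on nonsmooth nonconvex problems. So far, this connection has guided the choice of the momentum factors only through upper bounds on the regret. We determine the worst-case regret itself. We first strengthen the data-dependent bound of Nguyen (2026) for $\beta_1\le\sqrt{\beta_2}$, and extend it to $\beta_1>\sqrt{\beta_2}$ with a constant learning rate. For bounded gradients, we prove lower bounds that match up to universal constants for all momentum factors and all constant learning rates, with and without clipping. We then compute the exact leading constant as $\beta_1\to1$. With clipping, the tuned regret is asymptotically optimal if and only if $(1-\beta_2)/(1-\beta_1)\to2$, as is the case for $\beta_1=\sqrt{\beta_2}$. Without clipping, $\beta_1=\sqrt{\beta_2}$ has infinite worst-case regret. The choice $\beta_1=\beta_2$ is asymptotically within $4\%$ of optimal in both settings.
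\end{abstract}

\section{Introduction}
Neural networks are trained by adding increments $\Delta_t$ to the weights. The increments are computed from stochastic gradients $g_0,g_1,\dots$ of a nonsmooth nonconvex objective. In each coordinate, Adam \citep{KB15} uses
\begin{equation}\label{eq:adam}
\Delta_{t+1}=-\clip_D\Big(\alpha_{t+1}\frac{m_t}{s_t}\Big),\qquad
m_t=\sum_{i=0}^t\beta_1^{t-i}g_i,\qquad s_t=\Big(\sum_{i=0}^t\beta_2^{t-i}g_i^2\Big)^{1/2}.
\end{equation}
Here $\beta_1,\beta_2\in(0,1)$, $\alpha_t>0$, and $\clip_D$ is the projection onto $\cX=\{x\in\mathbb R:|x|\le D\}$. The value $D=\infty$ gives the usual unclipped update. As in \citet{N26}, we assume $g_0\ne0$ and use neither bias correction nor an additive constant in the denominator.

The online-to-nonconvex framework \citep{CMO23,ZC24,AC24} derives convergence rates from bounds on the discounted regret
\[
R_T(u)=\sum_{t=1}^T\beta_1^{T-t}g_t(\Delta_t-u),\qquad u\in\cX .
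\]
\citet{AZKD24} observed that \eqref{eq:adam} is Follow-the-Regularized-Leader (FTRL), and bounded $R_T(u)$ when the ratio $p=\beta_1/\sqrt{\beta_2}$ equals $1$. The main theorem of \citet{N26} covers all $p\le1$ and all non-increasing $(\alpha_t)_t$. With $D_T=\max_{1\le t\le T}|\Delta_t|$, it reads
\begin{equation}\label{eq:nguyen}
R_T(u)\le\frac{u^2s_T}{\alpha_{T+1}}+\frac{\sqrt6}{2}\Big(\max_{1\le t\le T}\alpha_tp^{T-t-1}\Big)s_T+7D_T\max_{0\le t\le T}\beta_1^{T-t}|g_t| .
\end{equation}

Three questions remain. First, \eqref{eq:nguyen} is known to be tight only for $0.4\le p\le0.6$ and one learning rate, which leaves the true dependence on the parameters open. Second, for $p>1$ the same paper needs an exponentially decaying learning rate, and its bound grows like $p^T$. Third, the choice $p=1$ minimizes an upper bound, and \citet{N26} points out that this is different from minimizing the regret.

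\medskip\noindent\textbf{Contributions.}
We answer all three. Let $N_i=1/(1-\beta_i)$ for $i=1,2$.
\begin{itemize}
\item In Section~\ref{sec:small}, Theorem~\ref{thm:main} improves \eqref{eq:nguyen} on every gradient sequence. For a constant learning rate, the middle term loses its factor $1/p$ and is discounted by $\beta_1^2$ instead of $\beta_2$. For bounded gradients and a bounded domain, the tuned bound drops from order $\sqrt{N_2/p}$ to order $(N_1N_2)^{1/4}$.
\item In Section~\ref{sec:large}, Theorem~\ref{thm:large} treats all $p\ge1$ with a constant learning rate. For bounded gradients, its bound does not grow with $T$.
\item In Section~\ref{sec:tight}, Theorem~\ref{thm:tight} determines the worst-case regret up to universal constants for every $(\beta_1,\beta_2,\alpha)$, with and without clipping.
\item In Section~\ref{sec:opt}, Theorem~\ref{thm:limit} gives the exact leading constant as $\beta_1\to1$. Theorem~\ref{thm:opt} deduces that $\beta_1=\sqrt{\beta_2}$ is, to first order, the only optimal choice with clipping, and that $\beta_1=\beta_2$ is within $4\%$ of optimal whether or not the update is clipped.
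\end{itemize}

\noindent\textbf{Notations.}
The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide universal constants, and $x_+=\max\{x,0\}$. Put $c=(1+\sqrt2)/2$ and
\[
q_t(\gamma)=\Big(\sum_{i=0}^t\gamma^{2(t-i)}g_i^2\Big)^{1/2},\qquad M_t(\gamma)=\max_{0\le i\le t}\gamma^{t-i}|g_i|,\qquad \lambda_t=\frac{s_t}{\alpha_{t+1}} .
\]
Thus $s_t=q_t(\sqrt{\beta_2})$, and $\Delta_{t+1}$ minimizes $m_tx+\lambda_tx^2/2$ over $\cX$. We abbreviate discounted sums by $\dsum[x_t]=\sum_{t=1}^T\beta_1^{T-t}x_t$. For every $\gamma$,
\begin{equation}\label{eq:parts}
\dsum[x_t-\gamma x_{t-1}]=x_T-\beta_1^Tx_0+(\beta_1-\gamma)\,\dsum[x_{t-1}] .
\end{equation}

\subsection{Related Works}
\textbf{Adam as an online learner.}
The analyses of \citet{AZKD24}, \citet{AC24} and \citet{N26} build on scale-free FTRL \citep{OP18}. Three later papers also allow $p\neq1$. \citet{XZZZ26} give sufficient conditions for optimal nonconvex rates. One of them is $\beta_2\ge\beta_1^4$ together with a condition on the additive constant in the denominator, so it reaches part of the range $p>1$. \citet{L26} proves convergence of unclipped Adam for $p<1$, and \citet{P26} bounds the discounted regret of vector-form Adam for $\beta_1\le\beta_2$. These two works handle bias correction and heavy-tailed noise, which we do not consider. The guarantees for Adam in all three are upper bounds. The best discounted regret over all algorithms has order $\sqrt{N_1}$ \citep{ZBY24}. We know of no earlier result that gives the worst-case discounted regret of Adam as a function of its parameters.

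\medskip\noindent\textbf{Choosing the momentum factors.}
\citet{RKK18} and \citet{HM26} construct periodic losses on which the \emph{iterates} of Adam have nonvanishing average regret. That notion differs from the regret of the increments studied here, but our cyclic lower bound borrows the idea of \citet{RKK18} of following large gradients by many small opposing ones. \citet{OG25} found experimentally that $\beta_1=\beta_2$ is close to optimal for language models, and \citet{FH26} study this choice from a dynamical viewpoint. Theorem~\ref{thm:opt} gives a worst-case counterpart of that finding.

\section{A Sharper Discounted Regret Bound for $\beta_1\le\sqrt{\beta_2}$}\label{sec:small}
We state the bound and compare it with \eqref{eq:nguyen} in Section~\ref{sec:statement}, and prove it in Section~\ref{sec:proof}.

\subsection{The Bound on Bounded and Unbounded Domains}\label{sec:statement}
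\begin{theorem}\label{thm:main}
Let $\beta_1\le\sqrt{\beta_2}$, let $D\in(0,\infty]$, and let $(\alpha_t)_t$ be non-increasing. For every gradient sequence, every $T\ge1$, $u\in\cX$ and $\gamma\in[\beta_1,\sqrt{\beta_2}]$,
\[
R_T(u)\le\frac{u^2}{2}\big(\lambda_T+\beta_1^T\lambda_0\big)+c\,\Gamma\,q_T(\gamma)+D_TM_T(\beta_1),
\qquad \Gamma=\max_{1\le t\le T}\alpha_t\Big(\frac{\beta_1}{\gamma}\Big)^{T-t-1}.
\]
\end{theorem}

Under these hypotheses $\lambda_t\ge\beta_1\lambda_{t-1}$, so the first term is at most $u^2s_T/\alpha_{T+1}$. The choice $\gamma=\sqrt{\beta_2}$ therefore gives \eqref{eq:nguyen}, with $c<\sqrt6/2$ in place of $\sqrt6/2$ and $1$ in place of $7$. The choice $\gamma=\beta_1$ improves the order of the bound.

\begin{corollary}\label{cor:const}
If $\beta_1\le\sqrt{\beta_2}$ and $\alpha_t=\alpha$, then
\[
R_T(u)\le\frac{u^2}{\alpha}\sqrt{\sum_{t=0}^T\beta_2^{T-t}g_t^2}+c\,\alpha\sqrt{\sum_{t=0}^T\beta_1^{2(T-t)}g_t^2}+D_T\max_{0\le t\le T}\beta_1^{T-t}|g_t| .
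\]
\end{corollary}

\begin{remark}
This is consistent with the tightness theorem of \citet{N26}. On the geometric sequences used there, $s_T$, $q_T(\beta_1)$ and $M_T(\beta_1)$ all have order $|g_T|$. On constant sequences with large $T$, the ratio $s_T/q_T(\beta_1)$ has order $\sqrt{N_2/N_1}$, which can be arbitrarily large.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
\textbf{Proof Sketch.}
We use the usual FTRL potential, but keep the change of the regularizer when maximizing the one-step error. We then split each gradient into a part controlled by earlier gradients and an excess that telescopes. This splitting goes back to \citet{C19} and was used for Adam by \citet{AZKD24}. The controlled part can be charged to $q_t(\gamma)$ for any $\gamma\le\sqrt{\beta_2}$.

\medskip
The identities and the two lemmas below hold for all $\beta_1,\beta_2$. Define
\[
\Phi_t=\max_{x\in\cX}\Big\{-m_tx-\frac{\lambda_t}{2}x^2\Big\}\in\Big[0,\frac{m_t^2}{2\lambda_t}\Big],\qquad
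\delta_t=g_t\Delta_t+\Phi_t-\beta_1\Phi_{t-1}.
\]
Since $\dsum[g_t]=m_T-\beta_1^Tg_0$, we have
\begin{align}
R_T(u)&=\dsum[\delta_t]+(-um_T-\Phi_T)+\beta_1^T(\Phi_0+ug_0)\label{eq:identity}\\
&\le\dsum[\delta_t]+\frac{u^2}{2}\big(\lambda_T+\beta_1^T\lambda_0\big)+\alpha_1\beta_1^T|g_0| .\label{eq:basic}
\end{align}
The inequality uses $u\in\cX$, $ug_0\le u^2\lambda_0/2+g_0^2/(2\lambda_0)$ and $g_0^2/\lambda_0=\alpha_1|g_0|$.

\begin{lemma}\label{lem:step}
Write $g=g_t$, $x=\Delta_t$, $y=\Delta_{t+1}$, $\lambda=\lambda_t$ and $b=\beta_1\lambda_{t-1}$.
\begin{enumerate}
\item[(a)] We have
\[
\frac{b-\lambda}{2}x^2\le\delta_t\le\frac{g^2}{2\lambda}+\Big(1-\frac b\lambda\Big)\Big(gx-\frac b2x^2\Big),
\]
with equality on the right if neither $x$ nor $y$ is clipped.
\item[(b)] If $\lambda\ge b$ and $0\le h\le|g|$, then $\delta_t\le\frac{h^2}{2b}+\frac{g^2-h^2}{2\lambda}+|x|(|g|-h)$.
\item[(c)] If $\lambda<b$, then $\delta_t\le\frac{g^2}{2\lambda}+\frac{b-\lambda}{2}y^2$.
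\end{enumerate}
\end{lemma}
\begin{proof}
The point $x$ minimizes $F(z)=\beta_1m_{t-1}z+bz^2/2$ over $\cX$, and
\[
\delta_t=\max_{z\in\cX}\Big\{F(x)-F(z)+g(x-z)-\frac{\lambda-b}{2}z^2\Big\},
\]
with the maximum attained at $y$. Taking $z=x$ gives the left side of (a). For $z\in\cX$ we have $F(z)-F(x)\ge b(z-x)^2/2$, with equality if $x$ is not clipped. Hence $\delta_t\le Q(y)$, where
\[
Q(z)=g(x-z)-\frac b2(x-z)^2-\frac{\lambda-b}{2}z^2=gx-\frac b2x^2+(bx-g)z-\frac\lambda2z^2 .
\]
Maximizing $Q$ over $\mathbb R$ gives the right side of (a) and its equality case. For (b), substitute $gx-bx^2/2\le h^2/(2b)+|x|(|g|-h)$ into (a) and use $0\le1-b/\lambda\le1$. For (c), the first two terms in the first expression for $Q(y)$ sum to at most $g^2/(2b)\le g^2/(2\lambda)$.
\end{proof}

\begin{lemma}\label{lem:tele}
Let $(\alpha_t)_t$ be non-increasing, $0<\gamma\le\sqrt{\beta_2}$ and $\mu=\min\{\beta_1,\gamma\}$. With $q_t=q_t(\gamma)$ and $M_t=M_t(\mu)$,
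\[
\delta_t\le c\,\frac{\gamma\alpha_t}{\mu}(q_t-\gamma q_{t-1})+|\Delta_t|(M_t-\mu M_{t-1})+\frac12(\beta_1\lambda_{t-1}-\lambda_t)_+\Delta_{t+1}^2 .
\]
All three terms on the right are nonnegative.
\end{lemma}
\begin{proof}
Keep the notation of Lemma~\ref{lem:step}. Put $r=\gamma q_{t-1}$, $q=q_t=\sqrt{r^2+g^2}$ and $\rho=\gamma\alpha_t/\mu$. Since $s_i\ge q_i$ for all $i$, we have $b\ge r/\rho$ and $\lambda\ge q/\rho$. If $\lambda<b$, the claim follows from (c) and $g^2/(2q)\le q-r$.

Otherwise, apply (b) with $h=\min\{|g|,\mu M_{t-1}\}$. Then $|g|-h=M_t-\mu M_{t-1}$ and $h\le\min\{|g|,r\}$. It remains to show that
\[
\frac{h^2}{2r}+\frac{g^2-h^2}{2q}\le c\,(q-r).
\]
The left side is nondecreasing in $h$, so we may take $h=\min\{|g|,r\}$. If $|g|\le r$, it equals $\frac{q+r}{2r}(q-r)$, and $q\le\sqrt2r$. If $|g|>r$, it equals $(\frac12+\frac rq)(q-r)$, and $q\ge\sqrt2r$. In both cases the factor is at most $c$.
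\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Lemma~\ref{lem:tele} we have $\mu=\beta_1$, and the last term vanishes. The definition of $\Gamma$ gives $\beta_1^{T-t}\gamma\alpha_t/\beta_1\le\Gamma\gamma^{T-t}$. Both remaining terms then telescope:
\[
\dsum[\delta_t]\le c\,\Gamma\big(q_T(\gamma)-\gamma^T|g_0|\big)+D_TM_T(\beta_1).
\]
Finally $\Gamma\gamma^T\ge\alpha_1\beta_1^{T-2}\gamma^2\ge\alpha_1\beta_1^T$, so the negative term absorbs the last term of \eqref{eq:basic}.
\end{proof}

\section{A Constant Learning Rate for $\beta_1\ge\sqrt{\beta_2}$}\label{sec:large}
From now on $\alpha_t=\alpha$. When $p>1$, the last term of Lemma~\ref{lem:tele} can be positive. On a bounded domain it can be summed directly, so the learning rate need not decay.

\begin{theorem}\label{thm:large}
Let $\beta_1\ge\sqrt{\beta_2}$ and $D<\infty$. For every gradient sequence, $T\ge1$ and $u\in\cX$,
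\[
R_T(u)\le\Big(\frac{D^2}{\alpha}+c\,\alpha+D\Big)B_T,\qquad B_T=s_T+(\beta_1-\sqrt{\beta_2})\,\dsum[s_{t-1}] .
\]
Moreover $B_T\le p^Ts_T$, and $B_T\le N_1/\sqrt{N_2}$ if $|g_t|\le1$ for all $t$.
\end{theorem}

\begin{remark}
With the learning rate $\alpha/p^{t-1}$, the leading term in the bound of \citet{N26} for $|u|=D$ has order $(D^2/\alpha+\alpha)p^Ts_T$. Theorem~\ref{thm:large} is never worse in order, and it removes the exponential growth in $T$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Take $\gamma=\mu=\sqrt{\beta_2}$ in Lemma~\ref{lem:tele}. By \eqref{eq:parts},
\begin{equation}\label{eq:B}
B_T=\beta_1^T|g_0|+\dsum[s_t-\gamma s_{t-1}]\ge\beta_1^T|g_0| .
\end{equation}
So the first term of the lemma has discounted sum $c\alpha(B_T-\beta_1^T|g_0|)$. The second has discounted sum at most $DB_T$, by \eqref{eq:parts} and $M_t\le s_t$. The third has discounted sum at most $D^2(B_T-s_T)/(2\alpha)$, because $s_t\ge\gamma s_{t-1}$. Inserting these into \eqref{eq:basic} and using \eqref{eq:B} proves the regret bound.

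Bounding each weight $\beta_1^{T-t}$ in \eqref{eq:B} by $p^T\gamma^{T-t}$ and telescoping gives $B_T\le p^Ts_T$. If $|g_t|\le1$, then $s_t\le\sqrt{N_2}$, so $B_T\le\sqrt{N_2}(1-\gamma)N_1\le N_1/\sqrt{N_2}$.
\end{proof}

\section{The Bounds Are Tight for All Parameters}\label{sec:tight}
For $D\in\{1,\infty\}$, define the worst-case regret and its tuned version by
\[
\cR_D=\sup\big\{R_T(u):T\ge1,\ |u|\le1,\ g_0\ne0,\ |g_t|\le1\text{ for all }t\big\},\qquad \cR_D^*=\inf_{\alpha>0}\cR_D .
\]
The normalization loses nothing. With gradient bound $G$, comparator radius $U$ and $D\in\{U,\infty\}$, replace $\alpha$ by $\alpha/U$ and multiply by $GU$. Since Adam is deterministic, the worst case is the same for oblivious and non-oblivious adversaries. For $p<1$, put $Z=(1-p^2)^{-1/2}$.

\begin{theorem}\label{thm:tight}
For all $\beta_1,\beta_2\in(0,1)$ and $\alpha>0$,
\[
\cR_1\simeq\min\Big\{N_1,\ \frac{N_1+N_2}{\alpha\sqrt{N_2}}+\frac{\alpha N_1}{\sqrt{\min\{N_1,N_2\}}}\Big\}.
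\]
If $p<1$, then $\cR_\infty\simeq\min\{N_1,\sqrt{N_2}/\alpha\}+\alpha Z$. If $p\ge1$, then $\cR_\infty=\infty$.
\end{theorem}

Minimizing over $\alpha$ gives three regimes.

\begin{corollary}
For all $\beta_1,\beta_2\in(0,1)$,
\[
\cR_1^*\simeq\begin{cases}N_1/\sqrt{N_2}&\text{if }N_2\le N_1,\\ (N_1N_2)^{1/4}&\text{if }N_1\le N_2\le N_1^3,\\ N_1&\text{if }N_2\ge N_1^3 .\end{cases}
\]
In particular, as $\beta_1\to1$, clipped Adam attains the minimax order $\sqrt{N_1}$ if and only if $1-\beta_2=\Theta(1-\beta_1)$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
\textbf{Upper bounds.} Trivially $\cR_1\le2N_1$. For $p\le1$, Corollary~\ref{cor:const} gives $\cR_1\le\sqrt{N_2}/\alpha+c\alpha\sqrt{N_1}+1$. For $p\ge1$, Theorem~\ref{thm:large} gives $\cR_1\le(1/\alpha+c\alpha+1)N_1/\sqrt{N_2}$. Since $1\le\alpha+1/\alpha$, the bound on $\cR_1$ follows.

Now let $D=\infty$ and $p<1$. Cauchy--Schwarz gives $|m_t|\le Zs_t$, so $D_T\le\alpha Z$. Also $q_T(\beta_1)\le(1-\beta_1^2)^{-1/2}\le Z$. Corollary~\ref{cor:const} yields $R_T(u)\le u^2\sqrt{N_2}/\alpha+(c+1)\alpha Z$, and we combine this with $R_T(u)\le R_T(0)+N_1$.

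The lower bounds come from four constructions. We repeatedly use $\beta_1^j\ge1-j/N_1$.

\medskip\noindent\textbf{(A) Noise followed by a drift.}
Let $g_0,\dots,g_k$ be independent uniform signs. Follow them by $n=\lceil\frac12\min\{N_1,\sqrt{N_2}/\alpha\}\rceil$ gradients equal to $1$, and take $u=-1$. The random rounds contribute zero in expectation. For $0\le j<n$, the momentum $m_{k+j}$ is a symmetric random variable plus a constant in $[0,j]$, while $s_{k+j}\ge s_k$ is deterministic. Clipping is odd and $1$-Lipschitz, so $\mathbb E\Delta_{k+j+1}\ge-\alpha j/s_k$. Letting $k\to\infty$, we get for both values of $D$
\begin{equation}\label{eq:A}
\cR_D\ge\sum_{j=0}^{n-1}\beta_1^{n-1-j}\Big(1-\frac{\alpha j}{\sqrt{N_2}}\Big)\ge\frac n4\gtrsim\min\Big\{N_1,\ 1+\frac{\sqrt{N_2}}{\alpha}\Big\}.
\end{equation}

\noindent\textbf{(B) Alternating signs.}
Let $g_t=(-1)^t$ and $u=0$, and let $T=2j-1$ be the largest odd integer not exceeding $N_1$. Then $m_t=(-1)^t(1-(-\beta_1)^{t+1})/(1+\beta_1)$, so every loss $g_t\Delta_t$ is nonnegative. For odd $t\le T$ we have $|m_{t-1}|\ge1/2$ and $s_{t-1}^2\le\min\{N_1,N_2\}$. These rounds have total weight $\sum_{i<j}\beta_1^{2i}\ge j/2\ge N_1/6$. Hence
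\begin{equation}\label{eq:Bl}
\cR_1\gtrsim\min\Big\{N_1,\ \frac{\alpha N_1}{\sqrt{\min\{N_1,N_2\}}}\Big\}.
\end{equation}

\noindent\textbf{(C) Cycles.}
Here the momentum is built up while $s_t$ is large and undone while $s_t$ is small. Put $w=\lceil N_2\rceil$, $n=\lceil\sqrt{N_2}/(4\alpha)\rceil$ and $\ell=7w+9n$. We claim that $\cR_1\gtrsim nN_1/\ell$. If $\ell>N_1/2$, then $nN_1/\ell\le\min\{N_1,2n\}$, and the claim follows from \eqref{eq:A}. So assume $\ell\le N_1/2$, which gives $\beta_1^\ell\ge1/2$.

Start with $g_0=1$ and $g_1=-\beta_1$. Then $m_1=0$ and $g_1\Delta_1\ge0$. A cycle starts at a time $t_0$ with $m_{t_0}=0$ and plays $g_{t_0+k}=\beta_1^kv_k$ for $1\le k\le\ell$. Thus $m_{t_0+k}=\beta_1^k(v_1+\dots+v_k)$, and the cycle contributes $\beta_1^{T-t_0}\sum_kv_k\Delta_{t_0+k}$ to $R_T(0)$. The values $v_k$ come in four phases.
\begin{enumerate}
\item Play $2w$ values $+1,-1,+1,-1,\dots$. Each term $v_k\Delta_{t_0+k}$ is nonnegative. At the end of this phase and throughout the next, the last $2w$ gradients have absolute value at least $1/2$, so $s_t^2\ge(1-e^{-2})N_2/4\ge N_2/5$.
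\item Play $n$ values $+1$. The terms sum to at least $-\alpha\sqrt{5/N_2}\,n(n-1)/2\ge-\sqrt5\,n/8$.
\item Play $5w$ zeros. Afterwards $s_t^2\le e^{-5}N_2\le N_2/64$.
\item Play $8n$ values $-1/8$. The bound $s_t^2\le N_2/64$ persists. When the partial sum of the $v_k$ equals $i/8$, with $1\le i\le8n$, the next update satisfies $-\Delta\ge\min\{1,\alpha i/(2\sqrt{N_2})\}\ge i/(8n)$. So the terms sum to at least $n/2$.
\end{enumerate}
The cycle ends with zero momentum, and $\sum_kv_k\Delta_{t_0+k}\ge n/5$. Repeating it gives $\cR_1\ge\frac n5\beta_1^\ell/(1-\beta_1^\ell)\ge nN_1/(10\ell)$, which proves the claim. Since $n/\ell\gtrsim\min\{1,n/w\}$, we obtain
\begin{equation}\label{eq:C}
\cR_1\gtrsim\min\Big\{N_1,\ \frac{N_1}{\alpha\sqrt{N_2}}\Big\}.
\end{equation}
Adding \eqref{eq:A}, \eqref{eq:Bl} and \eqref{eq:C} proves the lower bound on $\cR_1$.

\medskip\noindent\textbf{(D) Tiny gradients followed by a jump.}
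Let $D=\infty$, $g_t=\zeta(\beta_2/\beta_1)^t$ for $0\le t\le k$, and $g_{k+1}=-1$, where $\zeta>0$ is small. The updates $\Delta_1,\dots,\Delta_{k+1}$ do not depend on $\zeta$, and \eqref{eq:adam} gives $\Delta_{k+1}=-\alpha(\sum_{j=0}^kp^{2j})^{1/2}$. Let $\zeta\to0$ and then $k\to\infty$ in $R_{k+1}(0)$. This shows that $\cR_\infty\ge\alpha Z$ if $p<1$, and that $\cR_\infty=\infty$ if $p\ge1$. Together with \eqref{eq:A}, this completes the proof.
\end{proof}

\section{Which $\beta_2$ Is Optimal? The Exact Leading Constant}\label{sec:opt}
With clipping, both $\beta_2=\beta_1^2$ and $\beta_2=\beta_1$ give regret of order $\sqrt{N_1}$. Comparing them requires the leading constant.

\begin{theorem}\label{thm:opt}
Let $\beta_1\to1$, and let $\beta_2$ depend on $\beta_1$ in any way.
\begin{enumerate}
\item[(i)] We have $\liminf\cR_1^*/\sqrt{N_1}\ge1$. Moreover, $\cR_1^*/\sqrt{N_1}\to1$ if and only if $(1-\beta_2)/(1-\beta_1)\to2$.
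\item[(ii)] We have $\liminf\cR_\infty^*/\sqrt{N_1}\ge1.2$.
\item[(iii)] If $\beta_2=\beta_1$, then $\limsup\cR_1^*/\sqrt{N_1}\le1.037$ and $\limsup\cR_\infty^*/\sqrt{N_1}\le1.243$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), $\beta_2=\beta_1^2$ is asymptotically optimal with clipping. By Theorem~\ref{thm:tight}, its worst-case regret is infinite without clipping. Since $1.243/1.2<1.04$, the choice $\beta_2=\beta_1$ loses less than $4\%$ in either setting.
\end{remark}

\noindent\textbf{Setup.}
We derive Theorem~\ref{thm:opt} from an exact formula. Consider sequences of parameters with
\begin{equation}\label{eq:regime}
\beta_1\to1,\qquad \frac{1-\beta_2}{1-\beta_1}\to\kappa,\qquad \alpha\to\frac{a}{\sqrt\kappa},\qquad\text{where }\kappa,a\in(0,\infty).
\end{equation}
Put $\theta=(\kappa/2-1)_+/a^2$. For $\sigma\in[0,1]$, define
\[
\Psi(\sigma)=\frac2\kappa\Big(\sigma-\frac{\theta\sigma^3}{3}\Big),\qquad
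H(\sigma)=\Big(1+\theta-\frac2\kappa\Big)\sigma-\theta\Big(1-\frac{2}{3\kappa}\Big)\sigma^3 .
\]
The function $H$ is concave on $[0,1]$. Let $\sigma_*$ be its smallest maximizer there, so that $\sigma_*=0$ exactly when $\kappa\le2$. Finally, let
\begin{gather*}
\phi_\tau(\sigma)=\max\Big\{\sigma_*,\sqrt{(1-e^{\kappa\tau}(1-\sigma^2))_+}\Big\},\qquad
A_1(\sigma)=\Psi(\sigma)+\int_0^\infty e^{-\tau}H(\phi_\tau(\sigma))\,d\tau,\\
A_\infty(\sigma)=A_1(\sigma)+\frac{2(1-\sigma^2)^{1/\kappa}}{\sqrt{\kappa(2-\kappa)}}\qquad(\kappa<2).
\end{gather*}

\begin{theorem}\label{thm:limit}
Assume \eqref{eq:regime}, with $\kappa<2$ if $D=\infty$. Then
\[
\frac{\cR_D}{\sqrt{N_1}}\longrightarrow\Lambda_D(\kappa,a):=\max_{0\le\sigma\le1}\ \frac12\Big(\frac\sigma a+aA_D(\sigma)\Big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We claim that every parameter sequence with $\beta_1\to1$ and $\cR_D=O(\sqrt{N_1})$ has a subsequence to which Theorem~\ref{thm:limit} applies.

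For $D=1$, Theorem~\ref{thm:tight} gives $\alpha=O(1)$ and $(N_1+N_2)/\sqrt{N_1N_2}=O(\alpha)$. So $\alpha$ and $N_1/N_2$ are both $\Theta(1)$. For $D=\infty$, it gives $p<1$ and $\sqrt{N_2}/\alpha+\alpha Z=O(\sqrt{N_1})$. Both $N_2$ and $Z^2$ are at least $1/(1-\beta_1^2)\ge N_1/2$. Hence $\alpha$, $N_1/N_2$ and $N_1/Z^2$ are all $\Theta(1)$. Under \eqref{eq:regime} the last ratio tends to $2-\kappa$, so $\kappa<2$. This proves the claim.

Apply the claim with learning rates for which $\cR_D\le\cR_D^*+1$. Every finite subsequential limit of $\cR_D^*/\sqrt{N_1}$ then equals $\Lambda_D(\kappa,a)$, where $(\kappa,a)$ is the limit in \eqref{eq:regime} along a further subsequence. The lower bounds and the ``only if'' part of (i) now follow from Lemmas~\ref{lem:clip} and~\ref{lem:num} in the appendix. The ``if'' part and (iii) follow from the same lemmas and Theorem~\ref{thm:limit}, applied with $\kappa=2$ and $\kappa=1$ respectively.
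\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}
\textbf{Proof Sketch.}
The adversary can move the update across $[-1,1]$ in $O(\sqrt{N_1})$ rounds, but needs order $N_1$ rounds to change $s_t/\sqrt{N_2}$ by a constant. We show that the worst-case regret is therefore governed by a functional of $(s_t)_t$ alone. After summation by parts, this functional can be maximized pointwise in time, as in the most rapid approach method of \citet{SS75}. The maximizer holds $s_t/\sqrt{N_2}$ at $\sigma_*$ and then raises it as fast as possible.

\medskip\noindent\textbf{Step 1: the functional.}
Write $N=N_1$ and $\gamma=\sqrt{\beta_2}$. In Steps 1 and 2, all error terms are uniform in $t$, $T$, $u$ and the gradient sequence. Put
\[
\sigma_t=\frac{s_t}{\sqrt{N_2}}\in[0,1],\qquad d_t=s_t-\gamma s_{t-1},\qquad
f_t=\alpha d_t+\frac{(\beta_1-\gamma)_+}{2\alpha}\,s_{t-1}(1-g_t^2).
\]
We have $0\le d_t\le1$ and $g_t^2=d_t(2s_t-d_t)$. Both $\gamma s_{t-1}$ and $s_t$ lie within distance $1$ of $s_{t-1}$. So the mean value theorem for $x\mapsto x^{3/2}$ gives $s_{t-1}g_t^2=\frac23(s_t^3-\gamma^3s_{t-1}^3)+O(1)$.

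Now apply \eqref{eq:parts} and $N(\beta_1-\gamma^k)\to k\kappa/2-1$ for $k=1,3$. With $\langle\sigma^k\rangle=\dsum[\sigma_{t-1}^k]/N$, we obtain
\begin{align*}
\frac{\alpha\,\dsum[d_t]}{\sqrt N}&=\frac a2\Big(\frac2\kappa\sigma_T+\Big(1-\frac2\kappa\Big)\langle\sigma\rangle\Big)+o(1),\\
\frac{\dsum[f_t-\alpha d_t]}{\sqrt N}&=\frac{a\theta}{2}\Big(\langle\sigma\rangle-\frac{2}{3\kappa}\sigma_T^3-\Big(1-\frac{2}{3\kappa}\Big)\langle\sigma^3\rangle\Big)+o(1).
\end{align*}
Set $\sigma_t=0$ for $t<0$. Adding the two displays gives
\begin{equation}\label{eq:functional}
\frac{\dsum[f_t]+\lambda_T/2}{\sqrt N}=\frac{\sigma_T}{2a}+\frac a2\Big(\Psi(\sigma_T)+\frac1N\sum_{j\ge1}\beta_1^{j-1}H(\sigma_{T-j})\Big)+o(1).
\end{equation}
In particular, $\dsum[f_t]=O(\sqrt N)$.

Call round $t$ \emph{cold} if $s_t\le N^{1/4}$, and \emph{warm} otherwise. In warm rounds $s_{t-1}=(1+o(1))s_t$. Let $\hat s_t=\min\{s_t,N^{1/4}\}$. The difference $\hat s_t-\gamma\hat s_{t-1}$ is always nonnegative, and it is at least $d_t$ in cold rounds. By \eqref{eq:parts},
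\begin{equation}\label{eq:cold}
\dsum\big[d_t\mathbf 1\{t\text{ is cold}\}\big]=O(N^{1/4}).
\end{equation}
If $D=\infty$, then eventually $p<1$, and $\alpha Z/\sqrt N\to a/\sqrt{\kappa(2-\kappa)}$. Put $J=\alpha Z$ if $D=\infty$, and $J=0$ if $D=1$.

\medskip\noindent\textbf{Step 2: the upper bound.}
We bound $\delta_t$ in three cases.
\begin{itemize}
\item Suppose $s_t<\beta_1s_{t-1}$. Then $p>1$, so $D=1$. The function $z\mapsto(\beta_1s_{t-1}-(\beta_2s_{t-1}^2+z)^{1/2})_+$ is convex. It equals $(\beta_1-\gamma)s_{t-1}$ at $z=0$, and it vanishes at $z=1$ because $s_{t-1}^2\le N_2$. Hence $\beta_1s_{t-1}-s_t\le(\beta_1-\gamma)s_{t-1}(1-g_t^2)$, and Lemma~\ref{lem:step}(c) gives $\delta_t\le f_t$.
\item Suppose $s_t\ge\beta_1s_{t-1}$ and $t$ is warm. Lemma~\ref{lem:step}(b) with $h=|g_t|$ gives $\delta_t\le\alpha g_t^2/(2\beta_1s_{t-1})\le(1+o(1))f_t$.
\item Suppose $s_t\ge\beta_1s_{t-1}$ and $t$ is cold. Lemma~\ref{lem:tele} gives $\delta_t\le O(d_t)+D_T(M_t-\mu M_{t-1})$, where $\mu=\min\{\beta_1,\gamma\}$ and $M_t\le1$.
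\end{itemize}
Let $t^*\in\{0,\dots,T\}$ be the last cold round. By \eqref{eq:parts} with horizon $t^*$, the terms involving $M_t$ have discounted sum at most $D_T\beta_1^{T-t^*}(1+(\beta_1-\mu)N)$. This is $O(1)$ if $D=1$, and at most $\alpha Z\beta_1^{T-t^*}$ if $D=\infty$. So \eqref{eq:basic} and \eqref{eq:cold} give
\begin{equation}\label{eq:upper}
R_T(u)\le\dsum[f_t]+\lambda_T/2+J\beta_1^{T-t^*}+o(\sqrt N).
\end{equation}

Bounded gradients limit how fast $\sigma_t$ can grow:
\begin{equation}\label{eq:speed}
1-\sigma_t^2\ge\beta_2(1-\sigma_{t-1}^2),\qquad\text{with equality if }|g_t|=1 .
\end{equation}
Thus $\sigma_{T-j}^2\ge1-\beta_2^{-j}(1-\sigma_T^2)$ for every $j\ge0$. By concavity of $H$,
\[
H(\sigma_{T-j})\le H\Big(\max\Big\{\sigma_*,\sqrt{(1-\beta_2^{-j}(1-\sigma_T^2))_+}\Big\}\Big).
\]
For fixed $L$, the right side equals $H(\phi_{j/N}(\sigma_T))+o(1)$ uniformly over $j\le LN$. The indices $j>LN$ contribute $O(e^{-L})$ to \eqref{eq:functional}. Passing to the Riemann integral and letting $L\to\infty$, we find that \eqref{eq:functional} is at most $\frac12(\sigma_T/a+aA_1(\sigma_T))+o(1)$.

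Since $\sigma_{t^*}=o(1)$, \eqref{eq:speed} also gives $\beta_2^{T-t^*}\le1-\sigma_T^2+o(1)$. As $\beta_1=\beta_2^{1/\kappa+o(1)}$, it follows that $\beta_1^{T-t^*}\le(1-\sigma_T^2)^{1/\kappa}+o(1)$. Substituting both estimates into \eqref{eq:upper} proves $\limsup\cR_D/\sqrt N\le\Lambda_D$.

\medskip\noindent\textbf{Step 3: the adversary.}
On $[0,\sigma_*]$, the integral in $A_1$ is constant, and $\sigma/a+a\Psi(\sigma)$ is increasing because $2a\theta/\kappa\le1/a$. So the maximum defining $\Lambda_D$ is attained in $[\sigma_*,1]$. By continuity, it suffices to treat
\[
\sigma=\sqrt{1-e^{-\kappa\tau_0}(1-\sigma_*^2)}\qquad\text{for a fixed }\tau_0>0 .
\]

The adversary has three moves, where $\sign0=1$. A \emph{push} is $g_t=\sign m_{t-1}$, a \emph{damp} is $g_t=-\sign m_{t-1}$, and a \emph{rest} is $g_t=0$. A damp satisfies $g_t\Delta_t\ge0$ and $|m_t|\le\max\{1,|m_{t-1}|-1\}$. Put $n=\lceil2\sqrt{N_2}/\alpha\rceil=O(\sqrt N)$. For large $N$, any $n$ consecutive pushes lead to $|m_t|\ge n/2\ge\lambda_t$. The sequence has three stages.

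\emph{Stage I, for $\kappa\le2$.} If $D=1$, play only $g_0=1$. If $D=\infty$, play the prefix $g_0,\dots,g_k$ of construction (D). Choose $k$ so that $|\Delta_{k+1}|\ge\alpha Z-1$. Then choose $\zeta$ so that $|m_t|,s_t\le1$ for all $t\le k$ and $\sum_{t=1}^k|g_t\Delta_t|\le1$.

\emph{Stage I, for $\kappa>2$.} Here $D=1$, $\sigma_*>0$, and eventually $p>1$. Play $g_0=1$ and then $2\lceil N^2\rceil$ blocks of length $\ell=\lceil N^{3/4}\rceil$. Each block has $\lfloor\sigma_*^2\ell\rfloor-n$ damps, then $n$ pushes, and rests in its remaining rounds. The average of $g_t^2$ over a block is $\sigma_*^2+o(1)$, and $\ell=o(N_2)$. Hence $\sigma_t=\sigma_*+o(1)$ throughout the second half of the stage.

\emph{Stage II.} Play $\lceil\tau_0N\rceil$ damps.

\emph{Stage III.} Push until the first time $T$ with $|m_T|\ge\lambda_T$, which takes at most $n$ rounds. Take $u=-\sign m_T$.

\medskip\noindent\textbf{Step 4: the lower bound.}
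Equality holds in \eqref{eq:speed} during Stages II and III. For fixed $L$, we therefore have $\sigma_{T-j}=\phi_{j/N}(\sigma)+o(1)$ uniformly over $0\le j\le LN$. So \eqref{eq:functional} converges to $\frac12(\sigma/a+aA_1(\sigma))$. Also $|m_T|=\lambda_T+O(1)$, which gives
\[
-um_T-\Phi_T\ge|m_T|-\frac{m_T^2}{2\lambda_T}=\frac{\lambda_T}{2}-o(1).
\]
When $D=\infty$ we have $\sigma_*=0$, and so $e^{-\tau_0}=(1-\sigma^2)^{1/\kappa}$. By \eqref{eq:identity}, it remains to prove
\begin{equation}\label{eq:goal}
\dsum[\delta_t-f_t]\ge Je^{-\tau_0}-o(\sqrt N).
\end{equation}

Let $t_0$ be the last cold round if $\kappa\le2$, and the midpoint of Stage I if $\kappa>2$. Telescoping and $\Phi_{t_0}\ge0$ give
\[
\sum_{t=1}^{t_0}\beta_1^{T-t}(\delta_t-f_t)\ge\sum_{t=1}^{t_0}\beta_1^{T-t}(g_t\Delta_t-f_t)-\frac\alpha2 .
\]
If $\kappa>2$, the sum on the right is $o(1)$, because $g_t\Delta_t-f_t=O(1)$ and $T-t_0\ge N^2$. If $\kappa\le2$, then $s_t$ increases after Stage I, so $t_0$ lies in Stage II and all rounds up to $t_0$ are cold. In these rounds $f_t=\alpha d_t$, and \eqref{eq:cold} applies. Stage I contributes loss at least $-1$, and damps have nonnegative loss. The first damp has loss at least $J-1$ and weight $e^{-\tau_0}+o(1)$. In both cases, the rounds up to $t_0$ contribute at least $Je^{-\tau_0}-o(\sqrt N)$ to \eqref{eq:goal}.

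All later rounds are warm, and they are of three kinds.
\begin{itemize}
\item \emph{Rests.} The preceding pushes make the ratio $|m|/\lambda$ at least $1$, and each rest multiplies it by $p>1$. So $|\Delta_t|=1$, and the left side of Lemma~\ref{lem:step}(a) gives $\delta_t\ge(\beta_1-\gamma)s_{t-1}/(2\alpha)=f_t$.
\item \emph{Damps with $|m_{t-1}|\le1$.} Both $\Delta_t$ and $\Delta_{t+1}$ are $O(1/s_t)$, so neither is clipped. Also $1-\beta_1\lambda_{t-1}/\lambda_t=o(1)$. The equality case of Lemma~\ref{lem:step}(a) gives $\delta_t=(1+o(1))\alpha/(2s_t)=(1+o(1))f_t$.
\item \emph{Pushes and the remaining damps.} In these rounds $s_t=\Theta(\sqrt N)$ and $|\Delta_t|\le1$. So $f_t$ and $|\lambda_t-\beta_1\lambda_{t-1}|$ are $O(N^{-1/2})$, and Lemma~\ref{lem:step}(a) gives $\delta_t-f_t\ge-O(N^{-1/2})$. Since $|m_t|\le n+1$ throughout, there are $O(n)$ such rounds in each block and $O(n)$ after Stage I. Their total weight is $O(N^{3/4})$, so they contribute at least $-O(N^{1/4})$.
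\end{itemize}
Since $\dsum[f_t]=O(\sqrt N)$, this proves \eqref{eq:goal} and Theorem~\ref{thm:limit}.\qed

\section{Conclusion and Future Works}
We strengthened the discounted regret bound for Adam, determined its worst-case order for all momentum factors and constant learning rates, and computed its leading constant as $\beta_1\to1$. The best $\beta_2$ depends on whether the update is clipped, and $\beta_2=\beta_1$ is nearly optimal in both cases.

Our lower bounds concern regret and do not by themselves imply slow convergence on a fixed objective. It would be interesting to know which of them can be realized by stochastic gradients of such an objective. Construction (D) also uses arbitrarily small gradients, so an additive constant in the denominator would change the unclipped results. The dependence of the worst-case regret on that constant remains open.

\begin{thebibliography}{99}
\bibitem[Ahn and Cutkosky(2024)]{AC24} K.~Ahn and A.~Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. \emph{NeurIPS}, 2024. arXiv:2405.18199.
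\bibitem[Ahn et~al.(2024)]{AZKD24} K.~Ahn, Z.~Zhang, Y.~Kook and Y.~Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. \emph{ICML}, 2024. arXiv:2402.01567.
\bibitem[Cutkosky(2019)]{C19} A.~Cutkosky. Artificial constraints and hints for unbounded online learning. \emph{COLT}, 2019.
\bibitem[Cutkosky et~al.(2023)]{CMO23} A.~Cutkosky, H.~Mehta and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
\bibitem[Fern\'andez-Hern\'andez et~al.(2026)]{FH26} A.~Fern\'andez-Hern\'andez, C.~P\'erez-Corral, J.~I. Mestre, M.~F. Dolz and E.~S. Quintana-Ort\'i. Why $\beta_1=\beta_2$ is dynamically special in Adam. arXiv:2601.21739, 2026.
\bibitem[Heilman and Mohanty(2026)]{HM26} S.~Heilman and S.~Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.
\bibitem[Kingma and Ba(2015)]{KB15} D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.
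\bibitem[Liu(2026)]{L26} Z.~Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.
\bibitem[Nguyen(2026)]{N26} Q.~Nguyen. How to set $\beta_1,\beta_2$ in Adam: An online learning perspective. \emph{ALT}, PMLR 313, 2026. arXiv:2510.03478.
\bibitem[Orabona and P\'al(2018)]{OP18} F.~Orabona and D.~P\'al. Scale-free online learning. \emph{Theoretical Computer Science}, 716, 2018. arXiv:1601.01974.
\bibitem[Orvieto and Gower(2025)]{OG25} A.~Orvieto and R.~M. Gower. In search of Adam's secret sauce. \emph{NeurIPS}, 2025.
\bibitem[Pang(2026)]{P26} Y.~Pang. The convergence behavior of Adam under heavy-tailed noise. arXiv:2607.27383, 2026.
\bibitem[Reddi et~al.(2018)]{RKK18} S.~J. Reddi, S.~Kale and S.~Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.
\bibitem[Spence and Starrett(1975)]{SS75} M.~Spence and D.~Starrett. Most rapid approach paths in accumulation problems. \emph{International Economic Review}, 16, 1975.
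\bibitem[Xie et~al.(2026)]{XZZZ26} Y.-F. Xie, Y.-J. Zhang, P.~Zhao and Z.-H. Zhou. Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer. \emph{ICML}, 2026. arXiv:2602.08372.
\bibitem[Zhang and Cutkosky(2024)]{ZC24} Q.~Zhang and A.~Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. \emph{ICML}, 2024.
\bibitem[Zhang et~al.(2024)]{ZBY24} Z.~Zhang, D.~Bombara and H.~Yang. Discounted adaptive online learning: Towards better regularization. \emph{ICML}, 2024. arXiv:2402.02720.
\end{thebibliography}

\appendix
\section{Technical Lemmas}
\begin{lemma}\label{lem:clip}
For all $\kappa,a>0$ we have $\Lambda_1(\kappa,a)\ge1$, with equality if and only if $(\kappa,a)=(2,1)$.
\end{lemma}
\begin{proof}
Since $A_1(1)=\Psi(1)+H(1)=1$, we have $\Lambda_1\ge(a+1/a)/2$, which exceeds $1$ unless $a=1$. If $\kappa=2$, then $A_1(\sigma)=\sigma$, so $\Lambda_1(2,1)=1$.

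Now let $a=1$ and $\kappa\ne2$. We show that $E=\sigma+A_1(\sigma)-2$ is positive when $y=1-\sigma^2$ is small and positive. Write
\[
E=\big[\sigma+\Psi(\sigma)-1-\Psi(1)\big]+\int_0^\infty e^{-\tau}\big[H(\phi_\tau(\sigma))-H(1)\big]\,d\tau .
\]
The first bracket is $O(y)$. The integrand is nonnegative, because $H$ is non-increasing on $[\sigma_*,1]$. We have $H'(1)=1-2/\kappa<0$ for $\kappa<2$, and $H'(1)=\theta(4/\kappa-2)<0$ for $\kappa>2$. Hence $H(\sigma_*)>H(1)$.

For $\tau\ge\kappa^{-1}\ln(1/y)$ we have $\phi_\tau(\sigma)=\sigma_*$. So $E\ge(H(\sigma_*)-H(1))y^{1/\kappa}-O(y)$, which settles the case $\kappa>1$. For $\kappa\le1$, both $\Psi$ and $H$ are linear, and Fatou's lemma gives
\[
\liminf_{y\downarrow0}\frac Ey\ge-\frac{2+\kappa}{2\kappa}+\frac{2-\kappa}{2\kappa}\int_0^\infty e^{(\kappa-1)\tau}\,d\tau .
\]
The right side equals $\kappa/(2(1-\kappa))>0$ for $\kappa<1$, and it is $+\infty$ for $\kappa=1$.
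\end{proof}

\begin{lemma}\label{lem:num}
We have $\inf_a\Lambda_1(1,a)<1.037$ and $\inf_a\Lambda_\infty(1,a)<1.243$. Moreover, $\Lambda_\infty(\kappa,a)>1.2$ for all $\kappa\in(0,2)$ and $a>0$.
\end{lemma}
\begin{proof}
Let $\kappa\le2$, $\xi(t)=\sqrt{1-e^{-\kappa t}}$ and $\sigma=\xi(\tau_0)$. Integration by parts and the identity $\frac2\kappa\xi'+\xi=1/\xi$ give
\begin{equation}\label{eq:rep}
A_1(\sigma)=\frac2\kappa\xi(\tau_0)+\Big(1-\frac2\kappa\Big)\int_0^{\tau_0}e^{t-\tau_0}\xi(t)\,dt=\int_0^{\tau_0}\frac{e^{t-\tau_0}}{\xi(t)}\,dt .
\end{equation}

For $\kappa=1$, changing variables from $t$ to $\xi(t)$ yields
\[
A_1(\sigma)=\sigma+(1-\sigma^2)\artanh\sigma,\qquad A_\infty(\sigma)=A_1(\sigma)+2(1-\sigma^2).
\]
Both functions are concave, because $A_1'(\sigma)=2-2\sigma\artanh\sigma$ is decreasing. Take the tangent to $A_1$ at $15/16$, where $\artanh\sigma=\frac12\ln31$, and the tangent to $A_\infty$ at $3/4$, where $\artanh\sigma=\frac12\ln7$. On $[0,1]$ this gives
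\[
A_1(\sigma)\le2.289-1.219\,\sigma,\qquad A_\infty(\sigma)\le3.896-2.459\,\sigma .
\]
If $A_D(\sigma)\le b_0-b_1\sigma$, then $a=b_1^{-1/2}$ gives $\Lambda_D\le b_0/(2\sqrt{b_1})$. The two resulting values are below $1.037$ and $1.243$.

For the lower bound, take $\tau_0=1$. By the AM--GM inequality and \eqref{eq:rep}, we have $\Lambda_\infty^2\ge\sigma A_\infty(\sigma)=P_1(\kappa)+P_2(\kappa)$, where
\[
P_1(\kappa)=\int_0^1e^{t-1}\sqrt{\frac{1-e^{-\kappa}}{1-e^{-\kappa t}}}\,dt,\qquad
P_2(\kappa)=\frac2e\sqrt{\frac{1-e^{-\kappa}}{\kappa(2-\kappa)}} .
\]
The function $\psi(x)=x/(e^x-1)$ is decreasing and satisfies $\psi(x)\ge1-x/2$. The logarithmic derivatives in $\kappa$ of the two radicands are
\[
\frac{\psi(\kappa)-\psi(\kappa t)}{\kappa}\le0\qquad\text{and}\qquad\frac{\psi(\kappa)-1}{\kappa}+\frac1{2-\kappa}\ge0 .
\]
So $P_1$ is non-increasing and $P_2$ is nondecreasing. With $r=\sqrt{1-e^{-1}}$, we conclude that
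\begin{align*}
P_1+P_2&\ge P_1(1)+P_2(0^+)=r^2+\frac re\artanh r+\frac{\sqrt2}{e}>1.46&&(0<\kappa\le1),\\
P_1+P_2&\ge P_1(2)+P_2(1)=1-e^{-2}+\frac{2r}{e}>1.449&&(1\le\kappa<2).
\end{align*}
Both bounds exceed $1.2^2$.
\end{proof}

\end{document}
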